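\documentclass[11pt]{article}
\usepackage[margin=2.4cm]{geometry}
\usepackage{amsmath,amssymb,bm}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{definition}{Definition}
\newtheorem{assumption}{Assumption}
\newtheorem{remark}{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\SO}{\mathbf{SO}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\cO}{\mathcal{O}}
\newcommand{\fade}[1]{[\![#1]\!]}
\newcommand{\eop}{\hfill$\Box$}

\title{Global Estimation of Absolute Position and Relative Pose in an Inverse-Square Gravity Field Using Dual IMUs and Relative Position Sensing}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This paper considers two vehicles that carry bias-free Inertial Measurement Units (IMUs), measure their relative position, and maneuver in a known inverse-square gravity field, with a line of sight that avoids the center of attraction. We show that, for a baseline of any length, the difference of their gravitational accelerations locates this center up to a point reflection whenever their altitudes differ. The nonlinear dynamics of their midpoint are then exactly a linear time-varying (LTV) system whose coefficients depend only on the baseline and on this difference, even when the altitudes cross. On this model we design an observer that recovers the absolute positions and velocities, in body axes, and the relative orientation, from every initial estimate and at a prescribed exponential rate. The state, the specific forces and their variation must obey known bounds. The altitude difference must be persistently exciting jointly with the mean thrust or with a coarse knowledge of the vertical. Unless the orientation is measured, the target's specific force must also vary sharply enough, as it does under recurrent on--off thrust in two directions. A counterexample shows that the excitation condition that suffices in uniform gravity no longer does. For bearing measurements, uniqueness is proved after a short calibration maneuver, when it is known which vehicle is higher.
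\end{abstract}

\section{Introduction}

Two vehicles that share their IMU data and sense each other can estimate their relative pose and velocity without external aids. \citet{Melis2026} gave a global solution to this problem. Following the ambient-space approach of \citet{Batista2012}, they embedded the relative dynamics in $\R^{15}$ and designed a Riccati observer. For relative position measurements, it converges exponentially when the target's specific force is persistently exciting. Their construction depends on gravity being uniform, so that it cancels from the relative dynamics. The same cancellation hides the absolute motion.

Among the motivations of that work is relative navigation between satellites, for which its authors note that the available observability results are local or limited to special systems. In orbit, however, gravity does not cancel. The tidal acceleration that remains depends nonlinearly on the unknown absolute position, and the relative dynamics are no longer closed. This raises two questions: whether a global observer still exists, and whether the same sensors now also give the absolute motion.

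The idea that a pair of spacecraft acts as a gravity gradiometer, so that relative positions carry information on both orbits, goes back to \citet{Markley1984} and \citet{Psiaki1999}. The special role of equal altitude histories was also noticed in that literature. Line-of-sight measurements were studied by \citet{Yim2004} and \citet{Zhou2023}, and used in flight by \citet{Kruger2024}. These works rely on rank tests, covariance analysis, and batch or Kalman-type filters. \citet{Chen2015} obtain position in closed form from the full gravity gradient tensor, which a single baseline does not provide. The dual-IMU analysis of \citet{Lai2024} includes biases, but is local and assumes uniform gravity. We know of no global uniqueness theorem or globally convergent observer for a maneuvering pair.

We answer both questions for a point-mass field. The paper makes three contributions.
\begin{enumerate}
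\item[(i)] The tidal map is inverted globally, with no small-baseline approximation. The inversion turns the absolute dynamics into an exact LTV system (Theorem~\ref{thm:tidal}).
\item[(ii)] For a given relative orientation and arbitrary bounded specific forces, all motions with the same relative positions are determined. There are at most two as soon as the altitudes differ at one instant. Sufficient conditions are given for the orientation to be determined as well, from positions (Theorem~\ref{thm:position}) and from bearings (Theorem~\ref{thm:bearing}).
\item[(iii)] For relative position measurements, and under boundedness and excitation conditions, an observer of the absolute and relative states is designed. It converges exponentially from every initial estimate, with a residual error at most proportional to small measurement errors (Theorem~\ref{thm:observer}). One of the conditions involves a threshold, which cannot be removed (Proposition~\ref{prop:counter}).
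\end{enumerate}

Section~\ref{sec:prelim} fixes the notation and Section~\ref{sec:problem} states the problem. Observability is analyzed in Section~\ref{sec:obs} and the observer is built in Section~\ref{sec:design}. Section~\ref{sec:examples} examines the hypotheses on explicit motions, and Section~\ref{sec:concl} concludes. The main proofs are collected in the Appendix.

\section{Preliminary Material}\label{sec:prelim}

\subsection{Notation}
We write $|x|$ for the Euclidean norm, $\|\cdot\|$ and $\|\cdot\|_F$ for the spectral and Frobenius norms, and $\langle\cdot,\cdot\rangle$ for the Frobenius inner product. The standard basis of $\R^3$ is $e_1,e_2,e_3$. The matrix $x_\times$ represents the cross product with $x$, and $\pi_y:=I_3-yy^\top$ for $|y|=1$. The map $\mathrm{Proj}$ is the Frobenius projection of $\R^{3\times3}$ onto the convex hull of $\SO(3)$. It is $1$-Lipschitz. A signal has a \emph{jump} $\Delta\ne0$ at an interior point of its domain if its one-sided limits there exist and differ by $\Delta$. We set $D:=d/dt$.

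If $\Gamma,Q\in\SO(3)$ and $x$ is a unit vector along the axis of $\Gamma^\top Q$, then
\begin{equation}\label{eq:rot}
|(Q-\Gamma)v|=\|Q-\Gamma\|\,|x\times v|\quad(v\in\R^3),\qquad \|Q-\Gamma\|_F^2=2\|Q-\Gamma\|^2 .
\end{equation}

\subsection{Uniform observability}
\begin{definition}
Let $A(t)$ and $C(t)$ be bounded. The pair $(A,C)$ is \emph{uniformly observable}, with window $T>0$ and level $\beta>0$, if every solution of $\dot x=A(t)x$ satisfies
\[
\int_t^{t+T}|C(t')x(t')|^2dt'\ge\beta|x(t)|^2\qquad\text{for all }t\ge0 .
\]
\end{definition}

\section{Problem description}\label{sec:problem}

A body $B$ and a target $T$ move in the field $g(p)=-\mu p/|p|^3$, where $\mu>0$ is known. Their positions, velocities and orientations obey
\begin{equation}\label{eq:dyn}
\begin{cases}\dot p_B=v_B\\ \dot v_B=g(p_B)+Q_Ba_B\\ \dot Q_B=Q_B\Omega_\times,\end{cases}
\qquad
\begin{cases}\dot p_T=v_T\\ \dot v_T=g(p_T)+Q_Ta_T\\ \dot Q_T=Q_T\omega_{T\times}.\end{cases}
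\end{equation}
The IMU signals $a_B,a_T,\Omega,\omega_T$ are measurable and bounded. The body measures $Q_B^\top(p_B-p_T)$, or only its direction. This is the model of \citet{Melis2026} with the constant gravity vector replaced by $g(p)$.

A constant rotation of the whole system about the center changes no measurement. We remove this symmetry by choosing the inertial axes so that $Q_B(0)=I_3$. Then $Q_B$ is known from the gyroscope. Throughout, \emph{absolute} position and velocity mean position and velocity with respect to the center, in these axes or, equivalently, in body axes.

As in \citet{Melis2026}, let $\dot Z=Z\omega_{T\times}$ with $Z(0)=I_3$. The rotation $\Gamma:=Q_TZ^\top$ is constant and unknown, and the relative orientation is $R=Q_T^\top Q_B=Z^\top\Gamma^\top Q_B$. The signals
\[
a:=Q_Ba_B,\qquad b:=Za_T
\]
are known. Introduce the baseline, the midpoint and their rates,
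\[
\xi:=p_B-p_T,\qquad \nu:=\dot\xi,\qquad c:=\tfrac12(p_B+p_T),\qquad w:=\dot c ,
\]
together with the mean specific force and a signed measure of the altitude difference,
\[
f:=\tfrac12(a+\Gamma b),\qquad s:=c^\top\xi=\tfrac12\left(|p_B|^2-|p_T|^2\right).
\]
The dynamics become
\begin{align}
\ddot\xi&=\tau+a-\Gamma b,\qquad \tau=\cG(\xi,c):=g(c+\xi/2)-g(c-\xi/2),\label{eq:rel}\\
\ddot c&=\tfrac12\left(g(c+\xi/2)+g(c-\xi/2)\right)+f,\label{eq:mid}
\end{align}
where $\tau$ is the \emph{tidal acceleration}. The output is the position $\xi$ or the bearing $y:=\xi/|\xi|$.

A configuration $(\xi,c)$ is \emph{admissible} if the vehicles are distinct and the segment joining them misses the center, that is,
\[
\xi\ne0,\qquad c\notin\{\lambda\xi:\ |\lambda|\le1/2\}.
\]
In particular $c\ne0$. All motions below are assumed admissible at all times. The goal is to estimate $(\xi,\nu,c,w,\Gamma)$.

\section{Observability Analysis}\label{sec:obs}

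\subsection{Inversion of the tidal map and exact LTV model}
Put $k_B:=\mu/|p_B|^3$, $k_T:=\mu/|p_T|^3$, and
\[
k:=\tfrac12(k_B+k_T),\qquad \kappa:=\frac{k_T-k_B}{s}>0,\qquad K:=kI_3-\tfrac14\kappa\,\xi\xi^\top,\qquad z:=s\,c ,
\]
where $\kappa=3\mu/|p_B|^5$ at $s=0$, by continuity. Substituting $g(p_B)=-k_Bp_B$ and $g(p_T)=-k_Tp_T$ gives
\begin{equation}\label{eq:ident}
\tau=\kappa z-k\xi,\qquad \tfrac12\left(g(p_B)+g(p_T)\right)=-Kc .
\end{equation}
These identities alone do not help, because $K$ depends on the unknown $c$. The next result shows that $K$ is always determined by $(\xi,\tau)$, even where $c$ is not.

\begin{theorem}[Tidal inversion]\label{thm:tidal}
Consider admissible configurations.
\begin{enumerate}
\item[(i)] For each $\xi\neq0$, the map $c\mapsto\cG(\xi,c)$ is an analytic diffeomorphism from the set of admissible $c$ with $s>0$ onto $\R^3\setminus\{-\lambda\xi:\lambda\ge0\}$. The smallest singular value of its Jacobian is $k_T-k_B$.
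\item[(ii)] $\cG(\xi,c^*)=\cG(\xi,c)$ if and only if $c^*=\pm c$, or $c$ and $c^*$ are both orthogonal to $\xi$ and have the same norm.
\item[(iii)] The set $\cO$ of all pairs $(\xi,\cG(\xi,c))$ is open, and $|c|$, $z$ and $K$ are analytic functions of $(\xi,\tau)$ on all of $\cO$.
\end{enumerate}
Consequently, for any specific forces, the midpoint satisfies
\begin{equation}\label{eq:linear}
\ddot c=-K(\xi,\tau)\,c+f .
\end{equation}
\end{theorem}
The proof is given in Appendix~\ref{app:tidal}.

When $\Gamma b$ is known, $\tau=\ddot\xi-a+\Gamma b$ is a function of the data, so \eqref{eq:linear} is a linear equation with known coefficients. It involves no reference orbit and no approximation. It is a linearization by output injection in the spirit of \citet{Krener1983}, in which derivatives of the output enter the state matrix. The observer of Section~\ref{sec:design} estimates these derivatives.

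\begin{remark}
By (i), an error in $\tau$ is amplified, to first order, by at most $1/|k_T-k_B|$. In low Earth orbit with altitudes $100$~km apart, $10^{-6}$~m/s$^2$ corresponds to about $20$~m. The amplification is roughly inversely proportional to the altitude difference, so the absolute information is of practical use mainly for long baselines.
\end{remark}

\subsection{Indistinguishable motions}

\begin{theorem}[Position output measurement]\label{thm:position}
Consider a motion $(c,\Gamma)$ on an interval $I$, with data $(a,b,\xi)$.
\begin{enumerate}
\item[(i)] The motions with the same data and the same $\Gamma$ are exactly those with midpoint $c+d$, where $d$ solves $\ddot d=-K(\xi,\tau)d$ and, at every instant,
\begin{equation}\label{eq:fibre}
d\in\{0,-2c\}\qquad\text{or}\qquad s=0,\quad d^\top\xi=0,\quad |c+d|=|c| .
\end{equation}
\item[(ii)] If $s\ne0$ at one instant, there is at most one such $d\not\equiv0$. There is none if $sf\ne0$ on a set of positive measure. If $f=0$ almost everywhere (a.e.), then $d=-2c$ is one.
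\item[(iii)] Every motion $(c^*,\Gamma^*)$ with the same data has $\Gamma^*=\Gamma$ in each of the following cases:
\begin{enumerate}
\item[(a)] $b$ has two non-parallel jumps;
\item[(b)] $b=0$ on a subinterval on which $sa$ is not a.e.\ zero, and $b$ does not lie a.e.\ on $I$ in one line through the origin.
\end{enumerate}
\end{enumerate}
\end{theorem}
The proof is given in Appendix~\ref{app:position}.

The solution $d=-2c$ is the exchange $(p_B,p_T)\mapsto(-p_T,-p_B)$. It survives in free fall, and any net thrust at unequal altitudes removes it. Thus two non-parallel switchings of the target's thrusters, together with some net thrust at unequal altitudes, determine the whole state, whatever else the vehicles do.

With bearings, a switching of the body's thrust reveals the range at that instant. A finite number of switchings is then enough.

\begin{theorem}[Bearing output measurement]\label{thm:bearing}
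Let $\cK_+$ be a compact set of admissible states $(\xi,\nu,c,w)$ with $s>0$, and let $M,m>0$. There is $h_0>0$ with the following property for all $0<h\le h_0$. Consider a motion in $\cK_+$, with $|a|,|b|\le M$, on an open interval containing $[0,3h]$. Suppose that:
\begin{enumerate}
\item[(a)] at each of $0,h,2h,3h$, the signal $b$ is continuous and $a$ has a jump not parallel to $y$;
\item[(b)] at three instants of $[0,3h]$, the signal $a$ is continuous and $b$ has jumps $\Delta_1,\Delta_2,\Delta_3$, and the smallest singular value of $[\Delta_1\ \Delta_2\ \Delta_3]$ is at least $m$.
\end{enumerate}
Then every motion in $\cK_+$ with the same $(a,b,y)$ has the same $(\xi,\nu,c,w,\Gamma)$.
\end{theorem}
The proof is given in Appendix~\ref{app:bearing}.

\section{Observer Design}\label{sec:design}

From now on the output is the relative position. The observer consists of a Riccati observer for \eqref{eq:linear}, a high-gain observer that supplies its coefficients, and an attitude estimator. The last two need the second derivative of $\tau$, which is computed from the current estimates. The three parts therefore form a feedback loop.

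\begin{assumption}\label{ass:bounds}
The state $(\xi,\nu,c,w)$ stays in a known compact set $\cK$ of admissible states. The norms of $a$ and $b$, and their total variations over intervals of unit length, are bounded by a known $M$.
\end{assumption}
The set $\cK$ may contain states with equal altitudes.

\subsection{Riccati observer for the absolute state}
In free fall, the exchange $c\mapsto-c$ can only be resolved by side information. We allow for it through a known measurable vector $n(t)$ such that
\[
|n|\le1,\qquad n^\top c\ge0 .
\]
The choice $n\equiv0$ is allowed and means that there is no side information. Any direction within $90^\circ$ of the upward vertical is also allowed. If the body is known to stay higher than the target, one can take $n=\xi/|\xi|$.

Let $X:=(c,w)\in\R^6$, $\sigma:=\dot\tau$ and $\eta:=(\xi,\nu,\tau,\sigma)\in\R^{12}$. By Theorem~\ref{thm:tidal}(iii) and the chain rule, the quantities $z$, $\dot z$, $v:=z^\top\xi=s^2$ and $\dot v$ are analytic functions of $\eta$. So is
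\[
\zeta:=\left(vz,\ v\dot z-\tfrac12\dot v z\right)=s^3X .
\]
It follows that
\begin{equation}\label{eq:LTV}
\dot X=A(\eta)X+Bf,\qquad \bm y(\eta,n)=C(\eta,n)X,
\end{equation}
with
\[
A=\begin{bmatrix}0&I_3\\-K&0\end{bmatrix},\quad
B=\begin{bmatrix}0\\I_3\end{bmatrix},\quad
C=\begin{bmatrix}|n^\top z|\,|z|\,[\,I_3\ \ 0\,]\\ |\zeta|^2I_6-\zeta\zeta^\top\end{bmatrix},\quad
\bm y=\begin{bmatrix}|c|\,(n^\top z)\,z\\0\end{bmatrix}.
\]
Indeed, both sides of the first output block equal $s^2(n^\top c)|c|\,c$, and the second block vanishes because $\zeta$ is parallel to $X$. The use of a known direction as a linear output follows \citet{Hamel2017}.

\begin{lemma}[Uniform observability]\label{lem:UO}
Let Assumption~\ref{ass:bounds} hold. Suppose that, for some $T,\alpha>0$ and all $t\ge0$,
\begin{equation}\label{eq:PE1}
\int_t^{t+T}s^2\left(n^\top c+|f|\right)dt'\ge\alpha .
\end{equation}
Then the pair $(A,C)$ in \eqref{eq:LTV} is uniformly observable with window $T$ and a level that depends only on $(\cK,M,T,\alpha)$.
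\end{lemma}
The proof is given in Appendix~\ref{app:UO}.

Let $G(p)$ be the Jacobian of $g$. Differentiating $\tau$ twice gives $\dot\sigma=\varphi(\xi,\nu,X,a,\Gamma b)$, where
\begin{equation}\label{eq:phi}
\varphi:=g''(p_B)[v_B,v_B]+G(p_B)\left(g(p_B)+a\right)-g''(p_T)[v_T,v_T]-G(p_T)\left(g(p_T)+\Gamma b\right).
\end{equation}
No derivative of the specific forces appears. Under Assumption~\ref{ass:bounds}, the arguments of $K$, $C$, $\bm y$ and $\varphi$ stay in known compact subsets of their domains. We multiply each of these functions by a smooth, compactly supported cutoff equal to one on that subset. They become bounded and globally Lipschitz, and they are unchanged along true motions.

The observer receives measurable signals $\xi_m,a_m,b_m$, each within $\varepsilon\ge0$ of its true value. Fix the desired rate $\lambda>0$ and set $\varrho:=4\lambda+2\sup\|A\|$. Let $\hat A,\hat C,\hat{\bm y}$ denote $A,C,\bm y$ evaluated at an estimate $\hat\eta$. The absolute state is estimated by the Riccati observer with forgetting factor \citep{Hammouri1990}
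\begin{equation}\label{eq:riccati}
\begin{cases}
\dot{\hat X}=\hat A\hat X+\tfrac12B(a_m+\hat\Gamma b_m)+P\hat C^\top(\hat{\bm y}-\hat C\hat X)\\
\dot P=\hat AP+P\hat A^\top-P\hat C^\top\hat CP+\varrho P,\qquad P(0)\succ0 .
\end{cases}
\end{equation}
The estimate $\hat\eta$ comes from a high-gain observer \citep{Gauthier1992} with gain $\theta\ge1$:
\begin{equation}\label{eq:highgain}
\begin{cases}
\dot{\hat\xi}=\hat\nu+4\theta(\xi_m-\hat\xi)\\
\dot{\hat\nu}=\hat\tau+a_m-\hat\Gamma b_m+6\theta^2(\xi_m-\hat\xi)\\
\dot{\hat\tau}=\hat\sigma+4\theta^3(\xi_m-\hat\xi)\\
\dot{\hat\sigma}=\hat\varphi+\theta^4(\xi_m-\hat\xi),
\end{cases}
\qquad \hat\varphi:=\varphi(\hat\xi,\hat\nu,\hat X,a_m,\hat\Gamma b_m).
\end{equation}

\subsection{Attitude reconstruction and convergence of the interconnection}
By \eqref{eq:rel}, in the sense of distributions,
\begin{equation}\label{eq:fourth}
D^4\xi=\varphi+D^2a-\Gamma D^2b .
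\end{equation}
Let $F:=(1+\delta D)^{-4}$ with $\delta>0$, and form the signals
\begin{equation}\label{eq:filters}
\psi:=D^2Fb_m,\qquad \chi:=D^2Fa_m-D^4F\xi_m+F\hat\varphi .
\end{equation}
All these filters are proper. They are implemented by minimal realizations with arbitrary initial states, so no measurement is differentiated. By \eqref{eq:fourth}, $\chi$ approximates $\Gamma\psi$. The excitation condition is that, for all sufficiently large $t$,
\begin{equation}\label{eq:PE2}
\int_t^{t+T}|x\times\psi|^2dt'\ge\Lambda\qquad\text{for every unit vector }x .
\end{equation}
It asks the smoothed second derivative of $b$ to visit two directions. The attitude estimate is
\begin{equation}\label{eq:att}
\dot H=-4\lambda H+\chi\psi^\top,\qquad \hat\Gamma=\mathrm{Proj}(\gamma H),\qquad \gamma:=4e^{4\lambda T}/\Lambda .
\end{equation}
This is a Lipschitz substitute for the solution of the least-squares problem of \citet{Wahba1965}. See \citet{Saunderson2015} for the convex hull of $\SO(3)$. The estimate $\hat R=Z^\top\hat\Gamma^\top Q_B$ lies in that convex hull, and $\|\hat R-R\|=\|\hat\Gamma-\Gamma\|$.

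\begin{theorem}[Interconnection]\label{thm:observer}
Given $(\cK,M,T,\alpha)$ and $\lambda>0$, there exist $\theta\ge1$ and $\Lambda_*>0$ such that, for every $\Lambda\ge\Lambda_*$ and every $\delta\in(0,1/(2\lambda)]$, there are $\varepsilon_0,N_1>0$ with the following property. Suppose that Assumption~\ref{ass:bounds}, \eqref{eq:PE1} and \eqref{eq:PE2} hold, and that $\varepsilon\le\varepsilon_0$. Then, from every initial state with $P(0)\succ0$, the observer \eqref{eq:riccati}, \eqref{eq:highgain}, \eqref{eq:filters}, \eqref{eq:att} has a unique solution on $[0,\infty)$, and
\begin{equation}\label{eq:bound}
|\hat X-X|+|\hat\eta-\eta|+\|\hat\Gamma-\Gamma\|\le N_0e^{-\lambda t}+N_1\varepsilon ,
\end{equation}
where $N_0$ depends on the initial state and on the signals.

If $\Gamma$ is known, one sets $\hat\Gamma=\Gamma$. If $b\equiv0$, one sets $\hat\Gamma=I_3$. In both cases the bound holds for $\hat X$ and $\hat\eta$ without condition \eqref{eq:PE2}.
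\end{theorem}
The proof is given in Appendix~\ref{app:observer}. The threshold $\Lambda_*$ does not depend on $\delta$, which is used in the first example below.

\section{Examples}\label{sec:examples}

\subsection{On--off thrust}
Take exact measurements. Suppose that $b$ is uniformly Lipschitz between jumps, and that the jumps are separated by a fixed dwell time. Suppose also that every interval of length $T/2$ contains two jumps with $|\Delta_1\times\Delta_2|$ bounded below by a positive constant.

The impulse response of $F$ is $\delta^{-1}l(t/\delta)$, with $l(t)=t^3e^{-t}/6$. Once the initial transient has decayed, a jump $\Delta$ at time $t_j$ therefore gives
\[
\psi(t)=\delta^{-2}\,l'\!\left((t-t_j)/\delta\right)\Delta+O(\delta^{-1}),\qquad t_j\le t\le t_j+\delta .
\]
For small $\delta$, the integral in \eqref{eq:PE2} is thus at least a positive constant times $\delta^{-3}$. However weak the thrusters are, \eqref{eq:PE2} holds with $\Lambda\ge\Lambda_*$ once $\delta$ is small enough.

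\subsection{Station keeping}
In uniform gravity, \citet[Lemma~1]{Melis2026} prove global convergence under the condition
\begin{equation}\label{eq:PEflat}
\int_t^{t+T}bb^\top dt'\succeq\alpha' I_3\succ0\qquad\text{for all }t\ge0 .
\end{equation}
In an inverse-square field, this condition does not even give uniqueness.

\begin{proposition}\label{prop:counter}
There are pairs of motions with identical data $(a,b,\xi)$, arbitrarily short baseline and $s>0$, that satisfy Assumption~\ref{ass:bounds}, \eqref{eq:PE1} with $n\equiv0$, \eqref{eq:PEflat}, and \eqref{eq:PE2} for some $\Lambda>0$, and whose relative orientations differ by an angle arbitrarily close to $\pi/2$.
\end{proposition}

\noindent\emph{Proof.} Fix $r>0$ and $0<\ell<r/2$. Put $\omega:=\sqrt{\mu/r^3}$, $\Theta(t):=\exp(\omega t\,e_{3\times})$, and
\[
p:=\tfrac{r}{\sqrt2}(e_1+e_2),\qquad q:=p-\ell(e_1+e_3),\qquad \Sigma:=\mathrm{diag}(1,-1,1).
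\]
Both gyroscopes read zero. The first motion is $p_B=\Theta p$, $p_T=\Theta q$, $\Gamma=I_3$. The body is in a circular orbit, so $a=0$. The target needs the specific force $b=\Theta b_0$, where
\[
b_0=\mu q/|q|^3-\omega^2\pi_{e_3}q .
\]
Since $|q|<r$, the component of $b_0$ orthogonal to $e_3$ is a positive multiple of $\pi_{e_3}q\neq0$. Its component along $e_3$ is nonzero as well. Hence $b$ sweeps a nondegenerate cone, and $\psi$ tends to a uniformly rotating nonzero vector. Moreover, $s$ and $|f|$ are positive constants. All the stated conditions follow, with $T=2\pi/\omega$.

The second motion is $p_B^*=\Theta\Sigma p$, $p_T^*=\Theta\Sigma q$. It has the same baseline, because $\Sigma(p-q)=p-q$, and again $a=0$. Its target needs the specific force $\Theta\Sigma b_0$. Let $\vartheta$ be the azimuth of $q$, and let $\Gamma^*$ be the rotation about $e_3$ by $-2\vartheta$. Then $\Sigma b_0=\Gamma^*b_0$, so $\Theta\Sigma b_0=\Gamma^*b$. The two motions therefore have the same data, and the same $s$ and $|f|$. Finally, $2\vartheta\to\pi/2$ as $\ell\to0$.\eop

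\medskip
No observer can converge on both motions. Some positive threshold in \eqref{eq:PE2} is therefore unavoidable.

\subsection{Equal altitudes}
Let $\xi$ be constant and let $c$ describe a circle about the origin in the plane $\xi^\perp$, at angular rate $\sqrt k$. This is a motion for $a=-\Gamma b=k\xi/2$. Every phase of $c$ produces the same data, and a whole interval of phases is compatible with $n=c/|c|$. So the factor $s^2$ cannot be dropped from \eqref{eq:PE1}, even if $\Gamma$ is known. By Theorem~\ref{thm:position}(ii), the factor $n^\top c+|f|$ cannot be dropped either.

\section{Conclusions}\label{sec:concl}

In an inverse-square field, the baseline and the tidal acceleration of two vehicles determine their absolute positions, up to an exchange, whenever their altitudes differ. At all admissible configurations they also determine a linear equation for the absolute motion. Under the stated bounds and excitation conditions, this structure gives an observer of the absolute and relative states that converges exponentially from every initial estimate, using two IMUs and the relative position.

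The excitation conditions are sufficient and cannot simply be omitted, but we do not claim that they are necessary. The gain $\theta$ and the threshold $\Lambda_*$ come from a compactness argument and have not been evaluated numerically. For bearings we have proved uniqueness and have not designed an observer. Estimating IMU biases and exploiting a non-spherical field remain open.

\section{Appendix}

\subsection{Proof of Theorem~\ref{thm:tidal}}\label{app:tidal}
Fix $\xi\ne0$ and put $\ell:=|\xi|$. Let $\mathcal H$ be the set of admissible $c$ with $s>0$. It is an open half-space with a segment removed, hence connected. Let $\mathcal U:=\R^3\setminus\{-\lambda\xi:\lambda\ge0\}$. It is star-shaped about $\xi$, hence simply connected.

\emph{(i) The Jacobian.} Let $u_B,u_T$ be the unit vectors along $p_B,p_T$, and let $\Delta:=k_T-k_B$, which is positive on $\mathcal H$. The Jacobian is the symmetric matrix
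\[
J=G(p_B)-G(p_T)=\Delta I_3+3k_Bu_Bu_B^\top-3k_Tu_Tu_T^\top .
\]
On the plane $u_T^\perp$ we have $x^\top Jx\ge\Delta|x|^2$, whereas $u_T^\top Ju_T\le\Delta+3k_B-3k_T=-2\Delta$. By the min--max principle, two eigenvalues are at least $\Delta$ and the third is at most $-2\Delta$. A nonzero vector orthogonal to both $u_B$ and $u_T$ is an eigenvector for $\Delta$. The smallest singular value is therefore $\Delta$, and $\cG(\xi,\cdot)$ is a local diffeomorphism on $\mathcal H$.

\emph{The image lies in $\mathcal U$.} Suppose that $c\in\mathcal H$ and that $\tau$ is a multiple of $\xi$. By \eqref{eq:ident}, $c$ is a multiple of $\xi$, and by admissibility $c=\lambda\xi$ with $\lambda>1/2$. Then $\tau=\mu(|p_T|^{-2}-|p_B|^{-2})\,\xi/\ell$ is a positive multiple of $\xi$.

\emph{Properness.} If $c=\lambda\xi$ with $|\lambda|<1/2$, then $|p_B|+|p_T|=\ell$, and so
\begin{equation}\label{eq:segment}
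\cG(\xi,c)=-\mu\left(|p_B|^{-2}+|p_T|^{-2}\right)\xi/\ell,\qquad |\cG(\xi,c)|\ge8\mu/\ell^2 .
\end{equation}
Consider a sequence that leaves every compact subset of $\mathcal H$. It has a subsequence of one of four kinds:
\begin{itemize}
\item it tends to infinity, and then $\tau\to0$;
\item it tends to $\xi/2$, and then $|\tau|\to\infty$;
\item it tends to a point with $s=0$, and then $\tau\to-k\xi$;
\item it tends to $\lambda\xi$ with $0<\lambda<1/2$, and then $\tau$ tends to a negative multiple of $\xi$, by \eqref{eq:segment}.
\end{itemize}
In no case do the images stay in a compact subset of $\mathcal U$. So $\cG(\xi,\cdot):\mathcal H\to\mathcal U$ is proper. A proper local diffeomorphism between connected manifolds is a covering map. Since $\mathcal U$ is simply connected, this covering is a diffeomorphism.

\emph{(ii)} Since $g$ is odd, $\cG(\xi,-c)=\cG(\xi,c)$. By (i), the admissible points with $s\ne0$ are mapped onto $\mathcal U$, with fibers $\{c,-c\}$. If $s=0$, then $\tau=-k\xi\notin\mathcal U$, with $k=\mu(|c|^2+\ell^2/4)^{-3/2}$. This is a bijection from $|c|\in(0,\infty)$ to $k\in(0,8\mu/\ell^3)$. The claim follows.

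\emph{(iii)} By the above,
\[
\cO=\left\{(\xi,\tau):\ \xi\ne0,\ \ \tau\ne0,\ \ \tau\notin\{-\lambda\xi:\lambda\ge8\mu/|\xi|^3\}\right\},
\]
which is open. By (ii), $u:=|c|^2$ and $v:=s^2$ are functions on $\cO$. We have
\[
|p_B|^2=u+\ell^2/4+s,\qquad |p_T|^2=u+\ell^2/4-s .
\]
So $k$ and $\kappa$ are analytic and even in $s$. They are therefore analytic functions of $(u,v,\ell^2)$, including in a full neighborhood of any point with $v=0$. Since $z=(\tau+k\xi)/\kappa$ and $u>0$, it suffices to show that $u$ and $v$ are analytic on $\cO$. Where $s\ne0$, this follows from (i) and the inverse function theorem.

Now let $(\xi_0,\tau_0)\in\cO$ correspond to $s=0$ and $u=u_0>0$. We first show that $(u,v)$ is continuous there. Let $(\xi_j,\tau_j)\to(\xi_0,\tau_0)$, with admissible preimages $c_j$. The $c_j$ are bounded, because $\tau_0\ne0$. They do not accumulate at $\pm\xi_0/2$, because the $\tau_j$ are bounded. Every accumulation point $c$ thus satisfies $\cG(\xi_0,c)=\tau_0$. As $|\tau_0|<8\mu/|\xi_0|^2$, \eqref{eq:segment} shows that $c$ is admissible. By (ii), $(u_j,v_j)\to(u_0,0)$.

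Next, \eqref{eq:ident} gives
\[
\xi^\top\tau=\kappa v-k\ell^2,\qquad |\xi\times\tau|^2=\kappa^2v\,(u\ell^2-v).
\]
At $(u_0,0)$, the Jacobian of the right-hand sides with respect to $(u,v)$ is triangular, with diagonal entries $-\ell^2\partial_uk>0$ and $\kappa^2u_0\ell^2>0$. By the analytic implicit function theorem, these equations have a unique solution near $(u_0,0)$, and it is analytic in $(\xi,\tau)$. By the continuity just proved, this solution is $(u,v)$.

Finally, \eqref{eq:linear} follows from \eqref{eq:mid} and \eqref{eq:ident}.\eop

\subsection{Proof of Theorem~\ref{thm:position}}\label{app:position}
By \eqref{eq:rel}, two motions with the same data satisfy
\begin{equation}\label{eq:diff}
\tau^*-\tau=(\Gamma^*-\Gamma)b\qquad\text{a.e.}
\end{equation}

\emph{(i)} If $\Gamma^*=\Gamma$, then $\tau^*=\tau$ everywhere, by continuity. By Theorem~\ref{thm:tidal}(ii), $d=c^*-c$ satisfies \eqref{eq:fibre}. Both midpoints solve \eqref{eq:linear} with the same $K$ and $f$, so $\ddot d=-Kd$. Conversely, \eqref{eq:fibre} implies that $(\xi,c+d)$ is admissible and has the same $\tau$, hence the same $K$. If also $\ddot d=-Kd$, then $(\xi,c+d)$ solves \eqref{eq:rel} and \eqref{eq:mid}.

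\emph{(ii)} Since $c\neq0$ and $d$ is continuous, on each component of $\{s\ne0\}$ either $d\equiv0$ or $d\equiv-2c$. A nonzero solution of $\ddot d=-Kd$ cannot vanish on an interval. So $d=-2c$ on all of $\{s\neq0\}$, and this determines $d$ on $I$. On that set, $0=\ddot d+Kd=-2f$ a.e., so $sf=0$ a.e.\ on $I$. Conversely, if $f=0$ a.e., then $d=-2c$ satisfies the conditions in (i).

\emph{(iii)} In case (a), the left side of \eqref{eq:diff} is continuous. So $\Gamma^*-\Gamma$ annihilates both jumps, and \eqref{eq:rot} gives $\Gamma^*=\Gamma$.

In case (b), the orientation plays no role on the subinterval, and $f=a/2$ there. By (ii), $c^*=c$ on it, and hence $p_B^*=p_B$ on it. Both $p_B^*$ and $p_B$ solve $\ddot p=g(p)+a$, so they agree on $I$. Then $\tau^*=\tau$ on $I$, and \eqref{eq:diff} gives $(\Gamma^*-\Gamma)b=0$ a.e. Again \eqref{eq:rot} gives $\Gamma^*=\Gamma$.\eop

\subsection{Proof of Theorem~\ref{thm:bearing}}\label{app:bearing}
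Let $h\le1$, and let $N$ denote constants that depend only on $(\cK_+,M,m)$. Mark the second motion with a star, and put $e:=\xi^*-\xi$ and $E:=\Gamma^*-\Gamma$. Suprema are taken over $[0,3h]$.

The second derivative of the bearing is $\pi_y\ddot\xi/|\xi|$ plus a continuous term. Its jumps are therefore
\[
\pi_y\Delta a/|\xi|\quad\text{at the instants in (a)},\qquad -\pi_y\Gamma\Delta_i/|\xi|\quad\text{at the instants in (b)},
\]
where $\Delta a$ is the jump of $a$. These jumps are the same for both motions. By (a), the ranges agree at $0,h,2h,3h$, so $e$ vanishes there.

Define $\bar e(t):=e(t)+E\int_0^t(t-t')b(t')\,dt'$. By \eqref{eq:rel},
\[
\bar e^{(2)}=\tau^*-\tau,\qquad \bar e^{(3)}=\sigma^*-\sigma,\qquad \bar e^{(4)}=\varphi^*-\varphi ,
\]
with $\sigma=\dot\tau$ and $\varphi$ as in \eqref{eq:phi}. Let $m_4$ be the essential supremum of $|\bar e^{(4)}|$. At the four nodes, $|\bar e|\le Nh^2\|E\|$. Subtracting the interpolating cubic and applying Rolle's theorem to each component gives
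\begin{equation}\label{eq:interp}
\sup|\bar e^{(j)}|\le N\left(h^{2-j}\|E\|+h^{4-j}m_4\right),\qquad j=0,\dots,3 .
\end{equation}

By Theorem~\ref{thm:tidal}(i), the map $(\xi,\nu,c,w)\mapsto(\xi,\nu,\tau,\sigma)$ is a diffeomorphism from the admissible states with $s>0$ onto an open set. Its inverse is Lipschitz on the compact image of $\cK_+$. Hence
\[
m_4\le N\Big(\|E\|+\sup\big(|e|+|\dot e|+|\bar e^{(2)}|+|\bar e^{(3)}|\big)\Big)\le N\left(h^{-1}\|E\|+hm_4\right).
\]
For small $h$, this yields $m_4\le Nh^{-1}\|E\|$, and then $\sup|e|\le Nh^2\|E\|$.

At the instants in (b), equality of the jumps gives $\pi_yE\Delta_i=(|\xi^*|/|\xi|-1)\,\pi_y\Gamma\Delta_i$. This vector has norm at most $Nh^2\|E\|$. Since $|y(t)-y(0)|\le Nh$, the bound on the singular values in (b) gives
\[
\|\pi_{y(0)}E\|\le Nh\|E\| .
\]
If $E\neq0$, then by \eqref{eq:rot} it has rank two and two equal singular values. Its range meets the plane $y(0)^\perp$ in at least a line, so $\|\pi_{y(0)}E\|=\|E\|$. This is impossible for small $h$. Hence $E=0$ and $m_4=0$. By \eqref{eq:interp} and Theorem~\ref{thm:tidal}(i), the states agree on $[0,3h]$. By uniqueness for \eqref{eq:dyn}, they agree on the whole interval.\eop

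\subsection{Proof of Lemma~\ref{lem:UO}}\label{app:UO}
Suppose that no such level exists. After shifting time, there are motions on $[0,T]$, indexed by $j$, that satisfy the hypotheses, and solutions $Y_j=(d_j,\dot d_j)$ of $\dot Y_j=A_jY_j$ with
\[
|Y_j(0)|=1,\qquad \int_0^T|C_jY_j|^2dt\to0 .
\]
The states are uniformly Lipschitz in time, and the $f_j$ are bounded with uniformly bounded variation. By the Arzel\`a--Ascoli and Helly theorems, we may assume that the states and the $Y_j$ converge uniformly, and that $f_j\to f$ in $L^1$. The bounded nonnegative weights
\[
\rho_j:=|n_j^\top z_j|\,|z_j|=s_j^2\,(n_j^\top c_j)\,|c_j|
\]
may be assumed to converge weakly in $L^2$ to some $\rho\ge0$. The limits satisfy $\ddot c=-Kc+f$ and $\ddot d=-Kd$, and $Y=(d,\dot d)$ never vanishes. Since $|c|$ is bounded below on $\cK$, \eqref{eq:PE1} implies that $\int\rho>0$ or $\int s^2|f|>0$.

Suppose that $\int\rho>0$. The first block of $C_j$ gives $\int\rho_j|d_j|\to0$, so $\int\rho|d|=0$. Then $d$ vanishes on a set of positive measure. At an accumulation point of its zeros we have $d=\dot d=0$, a contradiction.

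Suppose that $\int s^2|f|>0$. The second block of $C_j$ shows that $Y$ is parallel to $X$ wherever $s\ne0$. On a component of that set, write $d=qc$ and $\dot d=qw$. The scalar $q=c^\top d/|c|^2$ is continuously differentiable and nonzero. Differentiating $d=qc$ gives $\dot qc=0$, so $q$ is constant. Then $0=\ddot d+Kd=qf$ a.e.\ on the component. Hence $sf=0$ a.e., again a contradiction.\eop

\subsection{Proof of Theorem~\ref{thm:observer}}\label{app:observer}
Tildes denote estimate minus true value. The letter $N$ denotes constants that depend only on $(\cK,M,T,\alpha,\lambda)$ and the fixed cutoffs. In particular, they do not depend on $\theta$, $\Lambda$ or $\delta$. For a signal $x$, put
\[
\fade{x}(t):=\sup_{0\le t'\le t}e^{-\lambda(t-t')}|x(t')| .
\]
The symbol $\mathcal E$ denotes any function of the form $N_0e^{-\lambda t}+N'\varepsilon$. Here $N'$ may also depend on $(\theta,\Lambda,\delta)$, and $N_0$ may in addition depend on the initial state and the signals. If $|x|\le N\fade{x'}+\mathcal E$ at all times, then $\fade{x}\le N\fade{x'}+\mathcal E$. We take $\theta\ge\max(1,4\lambda)$.

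\emph{Step 1: existence.} The right-hand side of the observer is locally Lipschitz in its state and measurable in time. The signals $\hat\varphi$, $\hat\Gamma$, $\hat A$, $\hat C$ and $\hat{\bm y}$ are bounded by construction. So the filter states, $H$ and $\hat\eta$ stay bounded. The matrix $S:=P^{-1}$ satisfies
\begin{equation}\label{eq:S}
\dot S=-\hat A^\top S-S\hat A-\varrho S+\hat C^\top\hat C .
\end{equation}
It is therefore bounded and uniformly positive definite on bounded intervals. Then $\hat X$ obeys a linear equation with locally bounded coefficients. The solution exists for all $t\geq0$.

\emph{Step 2: the attitude error.} Let $e:=\chi-\Gamma\psi$. By \eqref{eq:fourth} and \eqref{eq:filters},
\[
e=F\tilde\varphi+D^2F(a_m-a)-D^4F(\xi_m-\xi)-\Gamma D^2F(b_m-b)+e_0 .
\]
Here the filters on the right start from zero, and $e_0$ solves $(1+\delta D)^4e_0=0$. The impulse response of $F$ is nonnegative, and its integral against $e^{\lambda t}$ is $(1-\lambda\delta)^{-4}\le16$. Hence $\fade{e}\le16\fade{\tilde\varphi}+\mathcal E$.

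Up to the term $e^{-4\lambda t}H(0)$, the matrix $H(t)$ is the integral of $\chi\psi^\top$ against the measure $e^{-4\lambda(t-t')}dt'$ on $[0,t]$. For large $t$, \eqref{eq:PE2} shows that the integral of $|x\times\psi|^2$ against this measure is at least $e^{-4\lambda T}\Lambda=4/\gamma$. The integral of $|e|^2$ against it is at most $\fade{e}^2/(2\lambda)$. We apply Lemma~\ref{lem:proj} below and use that $\mathrm{Proj}$ is $1$-Lipschitz. The initial time interval, on which $\|\tilde\Gamma\|\le2$, is absorbed into $\mathcal E$. This gives
\begin{equation}\label{eq:gainGamma}
\fade{\tilde\Gamma}\le N\Lambda^{-1/2}\fade{\tilde\varphi}+\mathcal E .
\end{equation}

\emph{Step 3: the high-gain error.} The vector $x:=(\tilde\xi,\tilde\nu/\theta,\tilde\tau/\theta^2,\tilde\sigma/\theta^3)$ satisfies $\dot x=\theta A_0x+r$. The matrix $A_0$ is fixed and has all eigenvalues equal to $-1$, and
\[
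|r|\le M\theta^{-1}\|\tilde\Gamma\|+\theta^{-3}|\tilde\varphi|+N'\varepsilon .
\]
Since $\|e^{\theta A_0t}\|\le Ne^{-\theta t/2}$ and $\theta\ge4\lambda$, we have $\fade{x}\le N\theta^{-1}\fade{r}+\mathcal E$. Using $|\tilde\eta|\le\theta^3|x|$ and \eqref{eq:gainGamma}, we obtain
\begin{equation}\label{eq:gainEta}
\fade{\tilde\eta}+\fade{\tilde\Gamma}\le Nq\fade{\tilde\varphi}+\mathcal E,\qquad q:=\theta^{-1}+\theta\Lambda^{-1/2}.
\end{equation}

\emph{Step 4: bounds on the Riccati solution.} The matrices $A$ and $C$ are bounded and Lipschitz in $\eta$, uniformly in $n$. Let $\beta$ be the level given by Lemma~\ref{lem:UO}. By Gronwall's inequality, there is $\varepsilon_1>0$, independent of $(\theta,\Lambda,\delta)$, with the following property. On any window of length $T$ on which $|\tilde\eta|\le\varepsilon_1$, the pair $(\hat A,\hat C)$ satisfies the observability inequality with level $\beta/2$.

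Since $|\tilde\varphi|\le N$, \eqref{eq:gainEta} gives $\limsup|\tilde\eta|\le Nq+N'\varepsilon$. This is less than $\varepsilon_1$ if $q$ is small enough and $\varepsilon_0$ is then chosen small enough. This holds for every initial state, because of the cutoff.

Let $\hat\Phi$ be the transition matrix of $\hat A$. The solution of \eqref{eq:S} is
\[
S(t)=e^{-\varrho t}\hat\Phi(0,t)^\top S(0)\hat\Phi(0,t)+\int_0^te^{-\varrho(t-t')}\hat\Phi(t',t)^\top\hat C^\top\hat C\,\hat\Phi(t',t)\,dt' .
\]
By the choice of $\varrho$, we have $\|S(t)\|\le e^{-4\lambda t}\|S(0)\|+N$. For large $t$, the part of the integral over $[t-T,t]$ is at least $\tfrac12\beta e^{-2\varrho T}I_6$. Hence there is a finite time $t_1$ such that
\[
N^{-1}I_6\preceq S(t)\preceq NI_6\qquad(t\ge t_1).
\]

\emph{Step 5: the absolute error.} By \eqref{eq:LTV} and \eqref{eq:riccati}, $\dot{\tilde X}=(\hat A-P\hat C^\top\hat C)\tilde X+r_X$, where
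\[
r_X=(\hat A-A)X+B\left(\tfrac12(a_m+\hat\Gamma b_m)-f\right)+P\hat C^\top\left(\hat{\bm y}-\bm y+(C-\hat C)X\right).
\]
For $t\ge t_1$, we have $|r_X|\le N(|\tilde\eta|+\|\tilde\Gamma\|+\varepsilon)$. The function $V:=\tilde X^\top S\tilde X$ satisfies
\[
\dot V=-\varrho V-|\hat C\tilde X|^2+2\tilde X^\top Sr_X\le-3\lambda V+N|r_X|^2 .
\]
Integrating from $t_1$, and absorbing $[0,t_1]$ into $\mathcal E$, gives
\begin{equation}\label{eq:gainX}
\fade{\tilde X}\le N\left(\fade{\tilde\eta}+\fade{\tilde\Gamma}\right)+\mathcal E .
\end{equation}

\emph{Step 6: closing the loop.} Since $\varphi$ is Lipschitz and $\|\hat\Gamma\|\le1$,
\[
|\tilde\varphi|\le N\left(|\tilde\eta|+|\tilde X|+\|\tilde\Gamma\|+\varepsilon\right).
\]
With \eqref{eq:gainEta} and \eqref{eq:gainX}, this yields $\fade{\tilde\varphi}\le Nq\fade{\tilde\varphi}+\mathcal E$. Set $\Lambda_*:=\theta^4$, so that $q\le2/\theta$ for all $\Lambda\ge\Lambda_*$. Choose $\theta$ so large that $Nq\le1/2$ and that Step~4 applies. This choice does not depend on $\delta$. As $\fade{\tilde\varphi}$ is finite, we conclude that $\fade{\tilde\varphi}\le\mathcal E$. Then \eqref{eq:gainEta} and \eqref{eq:gainX} give \eqref{eq:bound}.

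If $\Gamma$ is known, then $\tilde\Gamma=0$ and Step~2 is not needed. If $b\equiv0$, then $\Gamma$ does not enter the dynamics, and the same argument applies with $\Gamma$ replaced by $I_3$.\eop

\subsection{Technical Lemma}
\begin{lemma}\label{lem:proj}
Let $\psi$ and $e$ be $\R^3$-valued functions, square integrable with respect to a positive measure. Let $\Gamma\in\SO(3)$ and $\gamma>0$. Suppose that $\int|x\times\psi|^2\ge4/\gamma$ for all unit vectors $x$. Then $Q:=\mathrm{Proj}\left(\gamma\int(\Gamma\psi+e)\psi^\top\right)$ satisfies
\[
\|Q-\Gamma\|_F^2\le\gamma\int|e|^2 .
\]
\end{lemma}

\noindent\emph{Proof.} For a matrix $U$, let $\mathcal L(U):=\int(\Gamma\psi)^\top(\Gamma-U)\psi$. If $U\in\SO(3)$, then \eqref{eq:rot} and the hypothesis give
\[
\mathcal L(U)=\tfrac12\int|(U-\Gamma)\psi|^2\ge\gamma^{-1}\|U-\Gamma\|_F^2=2\gamma^{-1}\langle\Gamma,\Gamma-U\rangle .
\]
The first and last expressions are affine in $U$. The inequality between them therefore holds on the convex hull of $\SO(3)$, and in particular at $Q$. Since $\|Q\|\le1$, we also have $\mathcal L(Q)\ge\tfrac12\int|(Q-\Gamma)\psi|^2$.

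The variational inequality of the projection, tested at $\Gamma$, reads
\[
\|Q-\Gamma\|_F^2-\langle\Gamma,\Gamma-Q\rangle+\gamma\mathcal L(Q)\le\gamma\int e^\top(Q-\Gamma)\psi .
\]
By the two lower bounds on $\mathcal L(Q)$, the left side is at least $\|Q-\Gamma\|_F^2+\tfrac\gamma4\int|(Q-\Gamma)\psi|^2$. By Young's inequality, the right side is at most $\gamma\int|e|^2+\tfrac\gamma4\int|(Q-\Gamma)\psi|^2$.\eop

\end{document}
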